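\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{definition}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\newtheorem{assumption}{{\sc Assumption}}
\newenvironment{proof}{\par\noindent{\em Proof\/}:\enspace}{\hfill$\blacksquare$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\surp}{\mathtt{surp}}
\newcommand{\mpfb}{\mathtt{MPFB}}
\newcommand{\plu}{\mathtt{Plu}}
\newcommand{\veto}{\mathtt{Vet}}
\newcommand{\app}{\mathtt{App}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\smallskip\noindent{\em #1}}

\title{\bf Surprise-Optimal Scoring Rules\\ in Moderately Homophilous Two-Level Networks}
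\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voter who predicts an election from the preferences of her friends may be surprised by its outcome. Dey, Kothari, and Nath compared plurality, Borda, and veto for three candidates, using a proxy for the probability of surprise. We optimize the probability itself, over all scoring rules, for every fixed number $m\ge3$ of candidates and a large electorate. We work in the setting of their proof: preferences are uniformly random, voters connect with probability $p$ within a preference class and $q<p$ across classes, and they underestimate the ratio $p/q$.

We show that if $p/q\le1+(m-2)!$, then $j$-approval is asymptotically the least surprising scoring rule for a voter who ranks the winner at position $j<m$, and $\lfloor(m-1)/2\rfloor$-approval is the least surprising for a voter who ranks the winner last. Some bound on $p/q$ is necessary. We also prove a form of the impossibility that their work suggested. Consider uniform preferences, any block model with fixed connection probabilities in $(0,1)$, and any anonymous rule under which every candidate has a non-vanishing chance of winning. If the surprise tends to zero at one position, then it tends to one at every other position.
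\end{abstract}

\section{Introduction}

People form expectations about an election by talking to their friends, and friends tend to agree with one another. A voter who does not fully correct for this bias overrates the candidates she likes. How often she predicts the wrong winner depends on the voting rule, since the rule decides which parts of the rankings she observes are counted. This leads to a design question:
\begin{quote}
{\em ``Which voting rule surprises a given voter the least, and can one rule do so for all voters?''}
\end{quote}
\citet{DKN} introduced a model for this question. Their main comparison (Theorem~4 of their paper) concerns three candidates and three rules, and uses a proxy for surprise called the most probable false beating (MPFB) factor. It states that plurality is the best of the three for a voter who ranks the winner first, veto is the best for one who ranks the winner second, and Borda is the worst for one who ranks the winner last.

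Their proof uses only two connection probabilities, one within a preference class and one across classes. We call such a network {\em two-level}. Their stated assumptions are more general: the connection probabilities, the voters' estimates of them, and the ratios of the two need only be non-increasing in the Kendall-Tau distance between classes. The following example shows that this is not enough.

\begin{example}[Monotonicity does not determine the order]\label{ex:mono}
Take three candidates and uniformly random preferences. At Kendall-Tau distances $0,1,2,3$, let the connection probabilities be $0.8,0.6,0.4,0.1$ and their estimates be $0.8,0.6,0.4,0.2$. A voter with preference $1\succ2\succ3$ then estimates the size of every class correctly on average, up to $O(1)$, except that she misses half of the class $3\succ2\succ1$.

Under Borda and veto, candidate $1$ has a linear lead in her expected scores. If $1$ wins, her surprise tends to zero. Under plurality, candidates $1$ and $2$ are tied in her expected scores, up to $O(1)$. Their perceived score difference and the two true leads of candidate $1$ have a jointly non-degenerate centered Gaussian limit. So, given that $1$ wins, she sees $2$ ahead of $1$ with probability bounded away from zero. Plurality is now the {\em worst} of the three rules for a voter who ranks the winner first.
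\end{example}

We therefore look for optimal rules in two-level networks, and return to general networks for the impossibility result.

\subsection{Our Approach and Results}

We fix $m\ge3$ candidates, draw preferences uniformly, and let the number of voters grow. The two connection probabilities are $p>q$, and voters underestimate $p/q$. We measure the probability that a voter is surprised, given that the true winner is at position $j$ of her ranking.

Our first result (Theorem~\ref{thm:limit}) finds the limit of this probability for every scoring rule. It shows that $j$-approval has the smallest limit for $1<j<m$. At the first position many rules have limit zero, and at the last position all rules have limit one. To separate these rules we compare their exponential rates.

Our main result (Theorem~\ref{thm:main}) shows that plurality is the unique best scoring rule at the first position if $p/q\le1+3(m-2)!$. At the last position, the unique best rule is $\lfloor(m-1)/2\rfloor$-approval if $p/q\le1+(m-2)!$ or $m=3$. For given $p$ and $q$, both bounds hold for all large $m$, and we show that neither can simply be dropped. The theorem also finds the optimal rules for the MPFB factor, and recovers the comparison of \citet{DKN} in this setting. At the last position the proxy is misleading: for every $p/q$, the most surprising rule is veto rather than Borda.

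Finally, \citet{DKN} suggested that no rule minimizes surprise for all parts of the population. Theorem~\ref{thm:imp} proves a quantitative trade-off of this kind. It applies to all anonymous rules and all block models with connection probabilities in $(0,1)$.

\section{Related Work}

The model and the MPFB factor are due to \citet{DKN}. They remark that their method extends to more candidates, but state no result for $m>3$. \citet{MN} add the influence of the media for two candidates, and leave the case of more candidates open. We know of no earlier optimization of surprise over all scoring rules.

The closest work in technique is by \citet{Garg}, who compare scoring rules by the large deviation rate at which independent votes reveal the limiting outcome. They use the convexity of the moment generating function in the score vector, as we do. They also observe numerically that approving half of the candidates is the best approval rule in a very noisy Mallows model. In our problem the true winner is itself random and correlated with the voter's sample, and for $j>1$ the aim is to make the sample's systematic bias easy to overcome.

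Predicting an election from an unbiased sample is studied by \citet{Mossel10}, and the noise stability of ranked voting by \citet{Heilman}. Misperception of a binary majority in random networks is studied by \citet{Venema}. Our impossibility result rests on the reverse hypercontractive inequality of \citet{Borell}. Its use for correlated events follows \citet{MORSS}, and \citet{Mossel12} applied it to Arrow's theorem.

\section{Model}

Let $[m]=\{1,\dots,m\}$ be the set of candidates, with $m\ge3$. The electorate consists of a voter $v$ and $n$ other voters. A {\em class} is a permutation $\sigma$, where $\sigma(i)$ is the position of candidate $i$. We label the candidates so that $v$ belongs to the identity class $\id$. All parameters other than $n$ are fixed.

\begin{assumption}[Uniform Population]\label{as:unif}
The classes of the other voters are independent and uniformly distributed.
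\end{assumption}

A voter of class $\sigma$ is a neighbor of $v$ with probability $p_\sigma$, independently of the other voters. Let $N_\sigma$ be the number of other voters in class $\sigma$, and $N^v_\sigma$ the number of neighbors of $v$ among them.

\head{Perceived winner:}
Voter $v$ has estimates $\hat p_\sigma>0$, and believes that class $\sigma$ has size $N^v_\sigma/\hat p_\sigma+\I\{\sigma=\id\}$. An {\em anonymous rule} maps a nonnegative vector of class sizes to a candidate. The true sizes give the true winner $w_T$, and the believed sizes give the perceived winner $w_P$.

A {\em scoring rule} is a vector $s_1\ge\dots\ge s_m$ with $s_1>s_m$, identified up to positive scaling and adding a constant. A voter of class $\sigma$ gives the candidates the scores $s^\sigma=(s_{\sigma(1)},\dots,s_{\sigma(m)})$. Candidates are ordered by total score, with ties broken in a fixed order. We say that $i$ {\em beats} $j$ if $i$ comes before $j$ in the order computed by $v$. The $k$-approval rule $\app_k$ has $k$ ones followed by zeros. Plurality is $\plu=\app_1$ and veto is $\veto=\app_{m-1}$.

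\begin{definition}[Surprise at a Position]
For $j\in[m]$, let
\[
\surp_j=\Pr(w_P\ne j\mid w_T=j),\qquad
\mpfb_j=\max_{i\ne j}\Pr(i\text{ beats }j\mid w_T=j).
\]
The {\em unconditioned versions} are obtained by deleting the condition $w_T=j$.
\end{definition}

Clearly $\mpfb_j\le\surp_j\le(m-1)\mpfb_j$. The calculation of \citet{DKN} designates a winner and then treats the votes as independent and uniform, so it concerns the unconditioned version. We treat both versions.

\begin{assumption}[Two-Level Network, Underestimated Bias]\label{as:two}
We have $(p_\id,\hat p_\id)=(p,\hat p)$, and $(p_\sigma,\hat p_\sigma)=(q,\hat q)$ for $\sigma\ne\id$, where $0<q<p\le1$ and $1\le\hat p/\hat q<p/q$.
\end{assumption}

This is the setting of their proof, apart from the boundary case $\hat p/\hat q=p/q$ of a voter with no systematic bias. We measure the strength of homophily by
\[
\eta=\frac{p-q}{q\,(m-2)!}.
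\]

\head{Comparing voting rules:}
A rule is {\em better} than another for one of these measures if its value is strictly smaller for all sufficiently large $n$. The threshold on $n$ may depend on the two rules. A scoring rule is the {\em unique best} if it is better than every other scoring rule, and the {\em unique worst} if every other scoring rule is better than it.

\section{Theoretical Results}

Let $X$ be the vector of true scores. Under Assumption~\ref{as:two}, let $Y$ be $\hat q$ times the vector of perceived scores, and put $\omega=\hat q/\hat p\in(q/p,1]$. A neighbor of class $\sigma\ne\id$ contributes $s^\sigma$ to $Y$, and a neighbor of class $\id$ contributes $\omega s$.

We first find the limits of the two measures. Let $(G_i,H_i)$, $i\in[m]$, be independent Gaussian pairs with standard marginals and correlation $\sqrt q$. Define
\[
\Psi_k=\Pr\Big(H_1=\max_{i\le k}H_i\ \Big|\ G_1=\max_{i\le m}G_i\Big).
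\]
The joint density is positive, so $1=\Psi_1>\Psi_2>\dots>\Psi_{m-1}>0$.

\begin{theorem}[Limiting surprise]\label{thm:limit}
Under Assumptions~\ref{as:unif} and~\ref{as:two}, let $s_1=\dots=s_k>s_{k+1}$. Then $\Pr(w_T=j)\to1/m$ for every $j$, and the following hold.
\begin{itemize}
\item If $j\le k$, then $\surp_j\to1-\Psi_k$ and $\mpfb_j\to1-\Psi_{\min\{k,2\}}$.
\item If $j>k$, then $\surp_j\to1$ and $\mpfb_j\to1$.
\end{itemize}
The same holds for the unconditioned versions, with each $\Psi_\ell$ replaced by $1/\ell$.
\end{theorem}

\begin{proof}
We have $\E(Y_i-Y_j)=n(p\omega-q)(s_i-s_j)/m!+O(1)$ and $p\omega>q$. By the law of large numbers, with probability tending to one every candidate in $[k]$ beats every candidate outside $[k]$.

Class $\id$ contributes nothing to score differences within $[k]$. When studying these differences, we may therefore give this class connection probability $q$ and weight $1$. Center $s$ so that its entries sum to zero. One voter's contribution to $X$ has covariance $c\Pi$, where $c>0$ and $\Pi$ is the projection onto zero-sum vectors. Her contribution to the modified $Y$ has covariance $qc\Pi$, and the cross-covariance is $qc\Pi$. By the central limit theorem, the normalized differences of $X$, and those of $Y$ within $[k]$, converge jointly to the corresponding differences of $G$ and $H$. Ties have probability zero in the limit, and all claims follow.
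\end{proof}

\subsection{Optimal Scoring Rules}

When two rules both have limit zero or both have limit one, we have to compare exponentially small probabilities. A normal approximation is too coarse for this. We say that a sequence of probabilities $\pi_n$ has {\em rate} $\rho$ if $\pi_n^{1/n}\to\rho$, and we use the following standard result. Inequalities between vectors are coordinatewise.

\begin{theorem}[Cram\'er--Chernoff]\label{thm:cramer}
Let $\xi$ be a random vector with finite support, whose convex hull contains a strictly positive vector. Let $Z_n$ be a fixed vector plus the sum of $n$ independent copies of $\xi$. Then $\Lambda(\lambda)=\E e^{\ip\lambda\xi}$ attains its minimum over $\lambda\ge0$, and this minimum is the rate of both $\Pr(Z_n\ge0)$ and $\Pr(Z_n>0)$.
\end{theorem}

To see this form of the theorem, note that the positive vector makes $\Lambda$ coercive on $\lambda\ge0$, and that Markov's inequality gives the upper bound. At a minimizer, $\nabla\Lambda\ge0$ and $\ip\lambda{\nabla\Lambda}=0$. So the law tilted by $e^{\ip\lambda\xi}$ has nonnegative mean and relative entropy $-\log\Lambda(\lambda)$. An arbitrarily small perturbation makes its mean positive, and Sanov's theorem \citep[Theorem~2.1.10]{DZ} gives the lower bound.

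We can now state our main result.

\begin{theorem}\label{thm:main}
Let $m\ge3$, and let Assumptions~\ref{as:unif} and~\ref{as:two} hold. Among all scoring rules, we have the following.
\begin{enumerate}[label=(\roman*)]
\item Veto is the unique worst rule for $\surp_1$. If $\eta\le3$, plurality is the unique best rule for both $\surp_1$ and $\mpfb_1$.
\item For $1<j<m$, the rule $\app_j$ minimizes both $\lim_n\surp_j$ and $\lim_n\mpfb_j$. If $\eta\le3$, plurality is the unique worst rule for both $\surp_2$ and $\mpfb_2$.
\item For $\mpfb_m$, the rules $\app_{\lfloor m/2\rfloor}$ and $\app_{\lceil m/2\rceil}$ are better than all remaining rules, and $(1,\frac12,\dots,\frac12,0)$ is the unique worst rule.
\item For $\surp_m$, veto is the unique worst rule. If $\eta\le1$ or $m=3$, then $\app_{\lfloor(m-1)/2\rfloor}$ is the unique best rule.
\end{enumerate}
All claims also hold for the unconditioned versions, for which the hypothesis $\eta\le3$ in (i) and (ii) is not needed.
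\end{theorem}

\noindent{\bf Discussion:}
For $m=3$, veto is $\app_2$ and Borda is $(1,\frac12,0)$. Hence the unconditioned MPFB claims, together with Theorem~\ref{thm:limit}, give all the inequalities of \citet[Theorem~4]{DKN} under Assumption~\ref{as:two}, in strict form. Claim (iv) shows that the order of actual surprise at the last position is different: plurality is best, then Borda, then veto. The two measures can disagree because a constant-factor approximation cannot order probabilities that tend to one.

\smallskip\noindent{\em Brief sketch of the proof:}
Theorem~\ref{thm:cramer} turns each rate into a convex minimization problem. At the second and last positions, we show that conditioning on the true winner does not change the rates we need, and then compare moment generating functions. At the first position the conditioning does matter. There we adapt plurality's most likely route to a surprise to any other rule, and show that the gain exceeds the cost in entropy. For (iv), convexity reduces the problem to rules that resemble approval rules, and an averaging argument compares these with the approval rules themselves.

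\medskip
\begin{proof}
The first sentences of (i) and (ii) follow from Theorem~\ref{thm:limit}. For the remaining claims we begin with some common calculations. Throughout, $\sigma$ is uniform unless stated otherwise, and $e_i$ is the $i$-th unit vector. Division by $\Pr(w_T=j)$ does not affect a rate.

\head{Common calculations:}
For $x\ge0$, let $g(x)=p(1-e^{-\omega x})-q(1-e^{-x})$. Then
\begin{equation}\label{eq:g}
0<g'(x)\le p-q,\qquad 0\le g(x)\le(p-q)(1-e^{-x}).
\end{equation}
Indeed, with $z=e^{-x}$ we have $g'(x)=p\omega z^\omega-qz>0$. The inequality $z^\omega\le1-\omega+\omega z$ bounds $g'$ by an affine function of $z$. Its values at $z=1$ and $z=0$ are $p\omega-q$ and $p\omega(1-\omega)$, both at most $p-q$. The last bound follows from $\omega\le1$.

Let $\theta$ be a zero-sum vector with $x:=-\ip\theta s\ge0$. The exponential moment of one voter's contribution to $\ip\theta Y$ is
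\begin{equation}\label{eq:phi}
\phi_s(\theta)=1+q\big(\E e^{\ip\theta{s^\sigma}}-1\big)-g(x)/m!.
\end{equation}
For the moment generating function $F$ of a non-constant, mean-zero, finite-valued random variable, define
\[
R[F]=\min_{x\ge0}\big\{1+q(F(x)-1)-g(x)/m!\big\}.
\]
Since $F'(0)=0<g'(0)$, this minimum is less than one and is attained at some $x>0$. In particular, $R$ strictly increases if $F$ strictly increases at every $x>0$.

Let $C_s(x)=\E\cosh(x(s_{\sigma(2)}-s_{\sigma(1)}))$. By symmetry, this is the moment generating function of $s_{\sigma(j)}-s_{\sigma(i)}$ for all $i\ne j$. If $s_1-s_2=1$, then $\Pr(Y_2\ge Y_1)$ has rate $R[C_s]$. Under this normalization, every difference $|s_i-s_j|$ is at least the corresponding difference for plurality, and some difference is larger unless $s=\plu$. Hence
\begin{equation}\label{eq:pair}
R[C_s]>R[C_\plu]\qquad\text{if }s_1-s_2=1\text{ and }s\ne\plu.
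\end{equation}

In Theorem~\ref{thm:cramer}, each constraint on the scores has a multiplier. At the point described by \eqref{eq:phi}, the partial derivatives of $m!\,\Lambda$ with respect to these multipliers are
\begin{equation}\label{eq:der}
\begin{aligned}
&qS_{ji}+g'(x)(s_j-s_i)&&\text{for the constraint }Y_j\ge Y_i,\\
&qS_{ji}-g(x)(s_j-s_i)&&\text{for the constraint }X_j\ge X_i,
\end{aligned}
\end{equation}
where $S_{ji}=\sum_\sigma e^{\ip\theta{s^\sigma}}(s_{\sigma(j)}-s_{\sigma(i)})$. Pair each ranking with the one in which $i$ and $j$ are exchanged. If $\theta_j\ge\theta_i$, every pair contributes a nonnegative amount, so $S_{ji}\ge0$. By convexity of $\Lambda$, {\em adding constraints whose derivatives at the current minimizer are nonnegative does not change the rate}.

For events that require a single candidate $j\ne1$ to lead, the positive vector needed in Theorem~\ref{thm:cramer} is the average contribution of a neighbor who ranks $j$ first.

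\head{Case 1: $v$ ranks the winner first.}
By Theorem~\ref{thm:limit}, it suffices to compare plurality with rules that have $s_1>s_2$. Normalize $s_1-s_2=1$. The unconditioned claim follows from \eqref{eq:pair} and a union bound, since plurality treats candidates $2,\dots,m$ symmetrically. In the same way, the conditioned claim follows once we show that plurality uniquely minimizes the rate of the event
\[
\{Y_2\ge Y_1,\text{ and }X_1\ge X_i\text{ for all }i\ne1\}.
\]
Theorem~\ref{thm:cramer} applies: mix a non-neighbor outside class $\id$ who ranks $1$ first with a small fraction of a neighbor who ranks $2$ first.

Let $L(z)=\log(1-q+qe^z)$, which is convex with $L(0)=0$. Put $D_\sigma=s_{\sigma(2)}-s_{\sigma(1)}$. For $t\ge0$, put $b=e^{L(-t)}$ and $a=b-g(t)$, so that $0<a\le b$. The rate is the minimum of
\[
\Lambda_s(\theta,t)=\E\big[\mu_\sigma e^{\ip\theta{s^\sigma}}\big],
\qquad \mu_\id=a,\qquad \mu_\sigma=e^{L(tD_\sigma)}\ \ (\sigma\ne\id),
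\]
over $t\ge0$ and zero-sum $\theta$ with $\theta_2,\dots,\theta_m\le0$. Define
\[
B=(m-1)!,\qquad \bar b=\frac{a+(B-1)b}{B},\qquad \Gamma(t)=\big(\bar b\,e^{L(t)}\big)^{1/m}.
\]
We have $\Gamma(0)=1$, $\Gamma'(0)=-g'(0)/m!<0$, and $\Gamma(t)\to\infty$. So $\Gamma$ has a minimum $\Gamma^*<1$.

\step{Step 1: plurality has rate at most $\Gamma^*$.}
We have $m\Lambda_\plu=\bar be^{\theta_1}+e^{L(t)+\theta_2}+\sum_{c\ge3}e^{\theta_c}$. Take $t$ minimizing $\Gamma$, and choose $\theta$ so that each of these $m$ terms equals $\Gamma^*$. Then $\theta$ sums to zero and $\theta_c<0$ for $c\ge2$, as required.

\step{Step 2: a lower bound for every rule.}
If $t=0$, then $\Lambda_s\ge1$ by Jensen's inequality, so let $t>0$. Let $\bar s$ be the average of $s_2,\dots,s_m$, and define
\[
\alpha=s_1-\bar s,\qquad d_1=0,\qquad d_c=s_c-\bar s\ \ (c\ge2),\qquad
\kappa=\frac{b-a}{B\bar b}=\frac b{\bar b}-1.
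\]
Here $\alpha\ge1$, with equality only for plurality, and $d_2=\alpha-1$. The $m-1$ numbers $s_2-s_c$, $c\ge2$, are nonnegative and have average $\alpha-1$. Therefore
\begin{equation}\label{eq:d}
d_c\ge-(m-2)(\alpha-1),\qquad \sum_cd_c^2\le(m-1)(m-2)(\alpha-1)^2.
\end{equation}
Since $0\le\kappa\le1/(B-1)\le1/(m-2)$, the numbers $\pi_c=(1+\kappa d_c/\alpha)/m$ form a probability vector.

Let $U$ be the uniform law on rankings, and $U_c$ the uniform law on rankings with $c$ first. Let $\nu_1=(1+\kappa)U_1-\kappa\delta_\id$. This law gives mass $a/(B\bar b)$ to $\id$ and mass $b/(B\bar b)$ to each other ranking with $1$ first. Put $\nu=\pi_1\nu_1+\sum_{c\ge2}\pi_cU_c$. Writing $\KL$ for relative entropy, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\log\Lambda_s\ge\E_\nu\ip\theta{s^\sigma}+\E_\nu\log\mu_\sigma-\KL(\nu\|U).
\end{equation}
We have $\E_{U_c}\ip\theta{s^\sigma}=\alpha\theta_c$ and $\ip\theta s=\alpha\theta_1+\ip\theta d$. So the first term equals $\alpha\ip\pi\theta-\kappa\ip\theta d/m=0$. By the chain rule and $\log z\le z-1$,
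\[
m\KL(\nu\|U)\le\KL(\nu_1\|U_1)+\frac{\kappa^2}{\alpha^2}\sum_cd_c^2.
\]
The mean of $D_\sigma$ is $-\alpha$ under $U_1$, $\alpha$ under $U_2$, and zero under every other $U_c$. Also $D_\id=-1$. Convexity of $L$ gives $\E_{U_2}\log\mu_\sigma\ge L(\alpha t)$, $\E_{U_c}\log\mu_\sigma\ge0$ for $c\ge3$, and
\begin{align*}
\E_{\nu_1}\log\mu_\sigma-\KL(\nu_1\|U_1)
&=\log\bar b+(1+\kappa)\,\E_{U_1}[L(tD_\sigma)-L(-t)]\\
&\ge\log\bar b-(1+\kappa)(\alpha-1)tL'(-t).
\end{align*}
It also gives $L(\alpha t)\ge L(t)+(\alpha-1)tL'(t)$ and $L(\alpha t)\ge\alpha tL'(-t)$. Hence
\[
m\pi_2L(\alpha t)\ge L(t)+(\alpha-1)tL'(t)+\kappa(\alpha-1)tL'(-t).
\]
Substituting in \eqref{eq:gibbs}, and using \eqref{eq:d} and $(\alpha-1)/\alpha^2\le1/4$, we obtain
\begin{equation}\label{eq:gain}
m\log\frac{\Lambda_s(\theta,t)}{\Gamma(t)}\ge(\alpha-1)\Big[t\big(L'(t)-L'(-t)\big)-\frac{(m-1)(m-2)}4\kappa^2\Big].
\end{equation}

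\step{Step 3: the bracket is positive.}
Let $\tau=1-e^{-t}$, so that $b=1-q\tau\ge1-q$. Since $t\ge2\tanh(t/2)=2\tau/(2-\tau)$,
\[
t\big(L'(t)-L'(-t)\big)=\frac{t\,q(1-q)\,\tau(2-\tau)}{b\,(1-(1-q)\tau)}>2q\,\frac{(1-q)^2\tau^2}{b^2}.
\]
By \eqref{eq:g} and $p-q\le p(1-q)$, we have $\kappa\le p(1-q)\tau/((B-1)b)$. As $B-1\ge(m-2)\cdot(m-2)!$, this gives
\[
\frac{(m-1)(m-2)}4\kappa^2\le\frac{p^2}{2((m-2)!)^2}\cdot\frac{(1-q)^2\tau^2}{b^2}.
\]
Finally, $\eta\le3$ implies $p^2\le p\le4((m-2)!)^2q$. So the bracket in \eqref{eq:gain} is positive. Applying this at a minimizer of $\Lambda_s$ shows that every $s\ne\plu$ has rate greater than $\Gamma^*$. This proves (i).

\head{Case 2: $v$ ranks the winner second.}
By Theorem~\ref{thm:limit}, we may again assume $s_1-s_2=1$. For plurality, both $1-\surp_2$ and $1-\mpfb_2$ are $O(\Pr(Y_2\ge Y_1))$. In view of \eqref{eq:pair}, it suffices to show that the event that $2$ leads in both $X$ and $Y$ has rate $R[C_s]$.

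Start with the single constraint $Y_2\ge Y_1$. Its minimizer is $\theta=t(e_2-e_1)$ with $x=t>0$. The derivatives \eqref{eq:der} are nonnegative for $Y_2\ge Y_i$, $i\ge3$, which already proves the unconditioned claim. The derivative for $X_2\ge X_1$ is also nonnegative. It remains to prove $qS_{2i}\ge g(t)\epsilon$ for $i\ge3$, where $\epsilon=s_2-s_i$.

In the pairing for $S_{2i}$, keep only the pairs in which candidates $2$ and $i$ occupy the positions $\{1,i\}$ or $\{1,2\}$. There are $(m-2)!$ pairs of each kind, and in each of them candidate $1$ has score at most $s_2$. With $\tau=1-e^{-t}$, we get
\[
S_{2i}\ge(m-2)!\,\big[(1+\epsilon)(e^t-e^{-t\epsilon})+\tau\big].
\]
The factor $e^t-e^{-t\epsilon}$ is always at least $\tau$. It is at least $\tau(e^t+1)\ge2\tau$ if $\epsilon\ge1$, and at least $\tau(e^t+1+e^{-t})\ge3\tau$ if $\epsilon\ge2$. In each of the ranges $[0,1]$, $[1,2]$, and $[2,\infty)$, the bracket is therefore at least $3\epsilon\tau$. By $\eta\le3$ and \eqref{eq:g}, $qS_{2i}\ge(p-q)\epsilon\tau\ge g(t)\epsilon$. This proves (ii).

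\head{Case 3: $v$ ranks the winner last, MPFB factor.}
Multipliers for the constraints $Y_m\ge Y_i$ give vectors in the cone
\[
\Theta=\Big\{\theta:\ \textstyle\sum_i\theta_i=0,\ \ \theta_1,\dots,\theta_{m-1}\le0\Big\}.
\]
On $\Theta$ we have $x\ge0$, and all derivatives \eqref{eq:der} for the constraints $X_m\ge X_i$ are nonnegative. So conditioning on $w_T=m$ changes no rate, either in this case or in the next.

The event that $i$ does not beat $m$ has rate
\[
\min_{t\ge0}\big\{1+q(C_s(t)-1)-g(t(s_i-s_m))/m!\big\}.
\]
As $g$ is increasing, this is smallest for $i=1$. Normalize $s_1=1$ and $s_m=0$. Then $1-\mpfb_m$ has rate $R[C_s]$, and a larger rate means a better rule.

For $t>0$, $C_s(t)$ is a strictly convex function of $(s_2,\dots,s_{m-1})\in[0,1]^{m-2}$. It is unchanged when each of these entries $s_i$ is replaced by $1-s_i$. So its unique minimum is at $(\frac12,\dots,\frac12)$, and its maximum is attained only at vertices. When $s$ has $k$ ones and $m-k$ zeros,
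\[
C_s(t)=1+\frac{2k(m-k)}{m(m-1)}(\cosh t-1).
\]
This is largest exactly for $k\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$, which proves (iii).

\head{Case 4: $v$ ranks the winner last, surprise.}
The rate of $1-\surp_m$ is $\rho(s)=\min_{\theta\in\Theta}\phi_s(\theta)<1$. Again a larger rate means a better rule. Let $\tilde s$ be $s$ minus its mean. For zero-sum $\theta$, expanding the powers gives the standard identities
\begin{equation}\label{eq:mom}
\E\ip\theta{s^\sigma}^2=\frac{\|\theta\|^2\|\tilde s\|^2}{m-1},\qquad
\E\ip\theta{s^\sigma}^3=\frac{m\,\sum_i\theta_i^3\,\sum_i\tilde s_i^3}{(m-1)(m-2)}.
\end{equation}

\step{Step 1: approval rules.}
For $1\le k<m$, let
\[
W_k=\I\{\sigma(m)\le k\}-\frac1k\sum_{i\le k}\I\{\sigma(i)\le k\},\qquad F_k(x)=\E e^{xW_k}.
\]
We claim that $\rho(\app_k)=R[F_k]$. Take $\theta=x(e_m-\frac1k\sum_{i\le k}e_i)$, where $x$ attains $R[F_k]$. The derivatives for $Y_m\ge Y_i$, $i\le k$, are equal by symmetry, and they sum to zero by the choice of $x$. Those for $k<i<m$ are nonnegative by \eqref{eq:der}. So $\theta$ is a minimizer over $\Theta$.

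Put $A_k=(k+1)(m-k)/m$. By \eqref{eq:mom},
\[
V_k:=\E W_k^2=\frac{A_k}{m-1},\qquad T_k:=\E W_k^3=V_k\,\frac{(k-1)(m-2k)}{k(m-2)}.
\]
Using $e^z\ge1+z$, we get
\begin{equation}\label{eq:second}
F_k''(x)\ge V_k+T_kx\ge V_k\qquad\text{for }k\le m/2,\ x\ge0.
\end{equation}

\step{Step 2: veto is the unique worst rule.}
Let $\theta$ attain $\rho(s)$. Sorting $\theta$ in increasing order keeps it in $\Theta$, preserves the law of $\ip\theta{s^\sigma}$, and does not decrease $x=-\ip\theta s$. As $g$ is increasing, we may assume that $\theta$ is sorted. Since $\rho(s)<1$, we have $x>0$.

Let $W=\ip\theta{s^\sigma}/x$. Then $\E W=0$, and $W\ge-1$ by the rearrangement inequality. By \eqref{eq:mom} and Cauchy--Schwarz, $\E W^2\ge1/(m-1)$. The variable $W_{m-1}$ takes only the values $-1$ and $1/(m-1)$, and has variance $1/(m-1)$.

Following the method of \citet{Bennett}, let $Q$ be the quadratic that agrees with $z\mapsto e^{xz}$ at $-1$ and is tangent to it at $1/(m-1)$. The second and third derivatives of $e^{xz}$ are positive. By the interpolation remainder formula, $Q$ has a positive leading coefficient and $e^{xz}\ge Q(z)$ for $z\ge-1$, with equality only at the two nodes. Hence
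\[
\E e^{xW}\ge\E Q(W)\ge\E Q(W_{m-1})=F_{m-1}(x).
\]
Equality requires that $W$ take only two values and that $\theta$ be a negative multiple of $\tilde s$. In that case $s$ has only two distinct entries, since otherwise exchanging $s_1$ with two different smaller entries would give two distinct values of $W$ above $-1$. So $s=\app_k$ and $\theta_i>0$ for all $i>k$. As $\theta\in\Theta$, this forces $k=m-1$. Thus $\rho(s)>R[F_{m-1}]=\rho(\veto)$ for all $s\ne\veto$.

This also settles the best rule for $m=3$. For any $s$ other than plurality and veto, normalized as in Case~3, that case gives $\rho(s)\le R[C_s]<R[C_\plu]=R[F_1]=\rho(\plu)$.

\step{Step 3: reduction to a comparison at one point.}
From now on, let $m\ge4$ and $\eta\le1$. Let $k^*=\lfloor(m-1)/2\rfloor$ and $K=(k^*+1)(m-k^*)$. The integer $(k+1)(m-k)$ has maximum $K$. It is attained only at $k^*$ and, for even $m$, at $m/2$. Write $A=A_{k^*}$ and $V=V_{k^*}=K/(m(m-1))$.

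Fix $x>0$ attaining $R[F_{k^*}]$. By \eqref{eq:second} and \eqref{eq:g}, $qVx\le qF_{k^*}'(x)=g'(x)/m!\le(p-q)/m!$. Therefore
\begin{equation}\label{eq:x}
x\le\eta/K\le1/K.
\end{equation}
Given $s$, shift and scale it so that $s_m=0$ and the numbers $y_i=\max\{s_i-1,0\}$ sum to one. Put
\[
r=\|y\|^2,\qquad \theta=\frac{e_m-y}{1+r}\in\Theta,\qquad W=\ip\theta{s^\sigma}.
\]
Then $\ip\theta s=-1$ and $\rho(s)\le\phi_s(x\theta)$. So it suffices to prove
\begin{equation}\label{eq:goal}
\E e^{xW}\le F_{k^*}(x),\quad\text{with equality only if }s=\app_{k^*}.
\end{equation}
Keep $y$ fixed, and let the entries $s_i$ with $i<m$ and $y_i=0$ vary in $[0,1]$. The left side of \eqref{eq:goal} is symmetric in these entries. It is strictly convex in them, by the first identity in \eqref{eq:mom}. It is thus maximized only at vertices, and we may assume that, for some $k<m$,
\[
s_i=1+y_i\ \ (i\le k),\qquad s_i=0\ \ (i>k).
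\]
Let $\gamma=(1+1/k)/(1+r)$. Then $\gamma\le1$, with equality exactly when $y$ is uniform on $[k]$, in which case $s=\app_k$ and $W=W_k$. Since $\|\theta\|^2=1/(1+r)$ and $\|\tilde s\|^2=k+2+r-(k+1)^2/m$,
\begin{equation}\label{eq:var}
\E W^2=\frac{1+\gamma(A_k-1)}{m-1}\le V_k,\qquad W\le\beta:=\frac{1+y_1}{1+r}\le2.
\end{equation}

\step{Step 4: the case $A_k<A$.}
Here $V_k\le V(1-1/K)$. We use the elementary bound $e^z\le1+z+z^2/(2(1-c/3))$, valid for $z\le c$ and $0\le c<3$, with $c=2/K$. By \eqref{eq:x}, \eqref{eq:var}, and \eqref{eq:second},
\[
\E e^{xW}\le1+\frac{Vx^2}2\cdot\frac{1-1/K}{1-2/(3K)}<1+\frac{Vx^2}2\le F_{k^*}(x).
\]

\step{Step 5: if $A_k=A$ and $\gamma<1$, then $\E e^{xW}<F_k(x)$.}
Here $2\le k\le m/2$. Evaluate $W$ at $\pi\sigma\pi'$ instead of $\sigma$, where $\pi$ and $\pi'$ are independent uniform permutations of $[k]$ that fix all other points. This does not change the law of $W$. Averaging over $\pi$ and $\pi'$ averages the first $k$ entries of $s$ and of $\theta$, so $\E[W\mid\sigma]=\gamma W_k$. The remainder $Z=W-\gamma W_k$ has conditional mean zero, and
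\[
\E Z^2=\E W^2-\gamma^2V=\frac{(1-\gamma)(1+\gamma A)}{m-1}.
\]
Both $W$ and $\gamma W_k$ are at most $\beta$. Taylor's theorem gives $\E e^{xW}\le F_k(\gamma x)+\frac12x^2e^{x\beta}\,\E Z^2$. By \eqref{eq:second}, $F_k(x)-F_k(\gamma x)\ge\frac12(1-\gamma^2)Vx^2$. Hence
\[
\E e^{xW}-F_k(x)\le\frac{x^2(1-\gamma)}{2(m-1)}\big[e^{x\beta}(1+\gamma A)-(1+\gamma)A\big].
\]
The ratio $(1+\gamma)A/(1+\gamma A)$ is decreasing in $\gamma$, so it suffices to check that $e^{x\beta}<2A/(1+A)$.
\begin{itemize}
\item If $m\ge5$, then $K\ge9$ and $A\ge9/5$. Thus $e^{x\beta}\le e^{2/9}<9/7\le2A/(1+A)$.
\item If $m=4$, then $k=2$, $K=6$, and $A=3/2$. Here $\beta=(1+y_1)/(2(1-y_1+y_1^2))<13/12$, because $13y_1^2-19y_1+7$ has negative discriminant. Thus $e^{x\beta}<e^{13/72}<6/5=2A/(1+A)$.
\end{itemize}

\step{Step 6: for even $m$, $F_{m/2}(x)<F_{k^*}(x)$.}
If $m=4$, then $F_1(x)=\frac12+\frac12\cosh x$ and $F_2(x)=\frac13\cosh x+\frac23\cosh\frac x2$. Their difference is $\frac13(\cosh\frac x2-1)^2>0$.

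If $m\ge6$, then $k^*=m/2-1\ge2$. The variable $W_{m/2}$ lies in $[-1,1]$, and it changes sign when the ranking is reversed. Using this and \eqref{eq:second},
\[
F_{m/2}(x)\le1+V(\cosh x-1)\le1+\frac{Vx^2}2+\frac{Vx^4}{12},\qquad
F_{k^*}(x)\ge1+\frac{Vx^2}2+\frac{(k^*-1)Vx^3}{6(k^*)^2}.
\]
The claim follows from $x\le1/K<1/(k^*)^2$.

Steps 4--6 establish \eqref{eq:goal}. This proves (iv) and completes the proof.
\end{proof}

The bounds on $\eta$ in claims (i) and (iv) cannot simply be removed.

\begin{example}[Extreme homophily]
Let $p=1$ and $\hat p=\hat q$, and let $q$ be small.

For (i), take $m=3$. By \eqref{eq:gain} with $\alpha=1$, the rate of $\surp_1$ under plurality is $\Gamma^*$. This is at least $2^{-1/3}>0.79$, because $\Gamma(t)^3\ge\frac12e^{L(t)+L(-t)}\ge\frac12$. For Borda, take $s=(1,0,-1)$ and $\theta=\log(4/3)\,(1,0,-1)$. Letting $q\to0$ and then $t\to\infty$,
\[
\Lambda_s(\theta,t)\to\tfrac16\big(2\cdot\tfrac43+2\cdot\tfrac34+\tfrac9{16}\big)=\tfrac{227}{288}<0.79.
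\]
The same limit holds with candidate $3$ in place of candidate $2$. So Borda is better than plurality for $\surp_1$ when $q$ is small.

For (iv), take $m=7$. As $x\to\infty$, $F_1(x)\sim e^x/7$ and $F_3(x)\sim3e^x/35$. The point attaining $R[F_1]$ tends to infinity as $q\to0$. So $R[F_3]<R[F_1]$ for small $q$, and plurality is better than $\app_3$ for $\surp_7$.
\end{example}

\subsection{Arbitrary Voting Rules}

Different positions favor different scoring rules. We now show that passing to other anonymous rules does not remove the conflict. This part does not need Assumption~\ref{as:two}. We use the inequality of \citet{Borell} in its two-function form (see also \citealp{MORSS}).

\begin{theorem}[Reverse hypercontractivity]\label{thm:borell}
Let $G$ and $H$ be jointly Gaussian standard normal variables with correlation in $[0,\zeta]$, where $\zeta<1$. For all nonnegative measurable $f$ and $h$,
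\[
\E[f(G)h(H)]\ge\big(\E[f(G)^{1-\zeta}]\;\E[h(H)^{1-\zeta}]\big)^{1/(1-\zeta)}.
\]
\end{theorem}

\begin{theorem}[Trade-off between positions]\label{thm:imp}
Let Assumption~\ref{as:unif} hold, let $0<p_\sigma<1$ for all $\sigma$, and put $\zeta=\max_\sigma\sqrt{p_\sigma}$. There is a sequence $\delta_n\to0$, depending only on $m$ and the $p_\sigma$, such that for all estimates $\hat p_\sigma$, every anonymous rule, and every $i$,
\[
\Pr(w_T=i,\ w_P\ne i)\ge\big(\Pr(w_T=i)\,\Pr(w_P\ne i)\big)^{1/(1-\zeta)}-\delta_n.
\]
In particular, suppose that every candidate wins with probability bounded away from zero. If $\surp_i\to0$ for some $i$, then $\surp_j\to1$ for all $j\ne i$. The rule may depend on $n$.
\end{theorem}

\begin{proof}
Consider the integer vector with the two blocks $(N_\sigma)_{\sigma\ne\id}$ and $(N^v_\sigma)_\sigma$. The first block determines $w_T$ and the second determines $w_P$. The counts $N^v_\sigma$ and $N_\sigma-N^v_\sigma$ are multinomial with $2\cdot m!$ cells of positive probability, and our vector is a unimodular linear image of all but one of these counts. Add independent uniform $[0,1)$ noise to each coordinate, which loses no information. Then center and divide by $\sqrt n$. By the multinomial local limit theorem, the density converges pointwise to a non-degenerate Gaussian density. By Scheff\'e's lemma, the laws converge in total variation. It therefore suffices to prove
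\begin{equation}\label{eq:rev}
\Pr(E_1\cap E_2)\ge\big(\Pr(E_1)\Pr(E_2)\big)^{1/(1-\zeta)}
\end{equation}
whenever $E_1$ and $E_2$ are determined by the first and the second block of the Gaussian limit.

For a single voter, let $O$ be her class if she is a neighbor of $v$, and a blank symbol otherwise. Let $f$ be a function of her class, and let $c$ be its conditional mean given a blank. Then
\[
\var f-\var\E[f\mid O]=\E\big[(1-p_\sigma)(f(\sigma)-c)^2\big]\ge(1-\zeta^2)\var f.
\]
So $f$ has correlation at most $\zeta$ with every function of $O$. Consequently, linear functions of the two Gaussian blocks have correlation at most $\zeta$.

Normalize each block to have identity covariance, and take the singular value decomposition of the cross-covariance. The blocks split into independent pairs with correlations in $[0,\zeta]$, after padding the first block with one independent coordinate. Applying Theorem~\ref{thm:borell} to one pair at a time, starting with the indicators of $E_1$ and $E_2$, gives \eqref{eq:rev}.

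For the last claim, $\surp_i\to0$ now forces $\Pr(w_P\ne i)\to0$. For $j\ne i$, we get $1-\surp_j\le\Pr(w_P\ne i)/\Pr(w_T=j)\to0$.
\end{proof}

\paragraph{Corollary.}
Let Assumptions~\ref{as:unif} and~\ref{as:two} hold with $p<1$. By Theorem~\ref{thm:limit}, plurality has $\surp_1\to0$ and $\app_2$ has $\lim_n\surp_2<1$. Hence no anonymous rule that gives every candidate a non-vanishing chance of winning matches both plurality at the first position and $\app_2$ at the second.

\section{Discussion}

For a large uniform population in a two-level network with underestimated bias and $\eta\le1$, we have found an asymptotically least surprising scoring rule for every position of the winner. It is always an approval rule, and the number of approvals depends on the position. The conflict between positions persists for general anonymous rules and block models, under the conditions of Theorem~\ref{thm:imp}.

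We have not optimized the bounds on $\eta$, and it would be interesting to know the best rules beyond them. By Example~\ref{ex:mono}, the optimal rules in networks with more than two levels must depend on more than the monotonicity of the connection probabilities. Determining them remains open.

\end{document}
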